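\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\fsp}{\mathfrak{sp}}
\newcommand{\fso}{\mathfrak{so}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[Closed form solutions of the Erlang queue]{On Closed Form Solutions of the Erlang Queue with Multiple Arrivals and its Time-changed Variant}
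\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all Erlang queues with multiple arrivals whose transient solution has a closed form. Here, the batches are bounded, the queue starts empty, and a closed form is a finite expression built from generalized hypergeometric functions of one variable by algebraic operations, composition, differentiation and indefinite integration. The state probabilities, the mean queue length and the busy period distribution have a closed form in exactly three cases. In the first, the batch size is constant. In the other two, the service is exponential and the arrival rates lie in an explicit binomial family or in one exceptional family with batches of size at most three. Bessel functions suffice only for the $M/M/1$ queue. After a time change by an independent inverse $\alpha$-stable subordinator, $0<\alpha<1$, a closed form exists if and only if $\alpha$ is rational and the queue is $M/M/1$ with equal arrival and service rates. For irrational $\alpha$, the time-changed functions satisfy no algebraic differential equation.
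\end{abstract}

\maketitle

\section{Introduction}
The transient probabilities of the $M/M/1$ queue are given by a finite formula in Bessel functions and their integrals (see Ledermann and Reuter (1954), Bailey (1954)). Similar formulas have since been sought for Erlang service and batch arrivals. Luchak (1956), (1958) obtained series solutions for such queues, and Griffiths {\it et al.} (2006) expressed the solution of the $M/E_k/1$ queue through generalized Bessel functions, which are hypergeometric. Cahoy {\it et al.} (2015) and Ascione {\it et al.} (2020) time-changed the $M/M/1$ and $M/E_k/1$ queues by an inverse stable subordinator. Their solutions are infinite series of Mittag-Leffler functions.

Pote and Kataria (2025) considered the Erlang queue with multiple arrivals. In this queue, batches of $m=1,2,\dots,l$ customers arrive at rates $\lambda_m$, and each service has $k$ exponential phases of rate $k\mu$. Their formulas for the queue and its time-changed variant are multiple series in which the number of summations grows with $l$. This raises the question of whether these series can be summed, and for which rates.

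Galois theory has settled questions of this type for the transforms of some two-dimensional processes (see Dreyfus {\it et al.} (2018), Bousquet-M\'elou {\it et al.} (2025)). The work closest to ours is that of Fres\'an and Jossen (2021). They constructed $E$-functions, satisfying equations of order three, that are not polynomial expressions in hypergeometric $E$-functions. Their idea is that the Galois groups computed by Katz (1990) restrict the position of the singularities of the Laplace transform, and we use this idea. Fres\'an {\it et al.} (2025) treated the analogous problem for $G$-functions with algebraic arguments. To decide the question for every queue, we need equations of every order, arbitrarily nested arguments, and a test that uses the monodromy of the Laplace transform as well as the position of its singularities.

In this paper, we answer the question for all $k$, $l$, all rates and all stable indices. By a closed form we mean a finite expression in the functions ${}_pF_q$, with arbitrary complex parameters, formed by algebraic operations, composition, differentiation and indefinite integration. Infinite sums and convolutions are not admitted, since with these the known formulas would already qualify.

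In Section \ref{sec2}, we obtain a necessary condition for a closed form, valid for a class of functions with algebraic Laplace transform.

In Section \ref{sec3}, we apply it to the Erlang queue with multiple arrivals, started empty. For $kl\geq2$, we show that linear differential equations of order at most $kl$ cannot produce its transient solution. Then, we list all the queues that have a closed form (Theorem \ref{main1}). When all the $\lambda_m$ are positive, these are the queues with $l=1$, and the queues with $k=1$ and
\begin{equation*}
\lambda_m=\mu\binom{l+1}{m+1}\beta^{m+1},\ 1\leq m\leq l,\quad\text{or}\quad l=3,\ (\lambda_1,\lambda_2,\lambda_3)=\mu(30\beta^2,36\beta^3,9\beta^4),
\end{equation*}
for some $\beta>0$.

In Section \ref{sec4}, we treat the time-changed variant of index $0<\alpha<1$. It has a closed form only when $\alpha$ is rational, $k=l=1$ and $\lambda_1=\mu$ (Theorem \ref{main2}). So, for rational $\alpha$ and any other queue, the known infinite series cannot be reduced to finitely many Mittag-Leffler functions of rational index.

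\section{Closed forms and algebraic Laplace transforms}\label{sec2}
A hypergeometric equation is an equation of the form
\begin{equation}\label{hyp}
P(\delta)\psi=uQ(\delta)\psi,\qquad \delta=u\frac{\mathrm d}{\mathrm du},
\end{equation}
where $P$ and $Q$ are non-zero complex polynomials.

\begin{definition}\label{def}
A {\it tower} is a finite chain of differential fields of meromorphic functions on a disc. It starts from $\CC(t)$, and each field is generated over the preceding field $K$ by a function $y$ and its derivatives, where

(i) $y$ is algebraic over $K$, or

(ii) $y'\in K$ or $y'/y\in K$, or

(iii) $y=\psi(u)$, with $u\in K$ non-constant and $\psi$ a local solution of an equation \eqref{hyp}.

\noindent An analytic function has a {\it closed form} if its restriction to some disc lies in a tower.
\end{definition}

This class contains the elementary functions, the Bessel functions, all convergent ${}_pF_q$, the Meijer $G$-functions, the three-parameter Mittag-Leffler functions $E^{\gamma}_{\alpha,\beta}$ with rational $\alpha>0$, and their compositions and iterated integrals.

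\subsection{Known results}
We use differential Galois theory as in van der Put and Singer (2003). A {\it module} over a differential field is a linear differential system up to gauge equivalence. We write $M^\vee$ for the dual of $M$, and $[\xi]^*$ for the pullback under multiplication of the variable by $\xi\in\CC^*$.

We say that a module over $\CC(t)$ is of {\it exponential type} if it has no singularity in $\CC^*$, is regular singular at $0$, and the exponential parts of its formal solutions at $\infty$ have the form $e^{vt}$. The numbers $v$, with multiplicities, will be called its {\it exponents}. This class is closed under sums, tensor products, duals and subquotients. Its members of rank one have solutions $e^{ct}t^\gamma$. For such a module, let $V$ be the solution space, $G$ the Galois group, $\fg$ its Lie algebra and $T\in G$ the monodromy around $0$. Then, the following hold:

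\smallskip
(E1) $G/G^0$ is generated by $T$, because the finite covers of $\CC^*$ are given by roots of $t$.

(E2) $G$ is commutative if all the exponents vanish (Schlesinger's density theorem). It is also commutative if $T=1$. Indeed, by Halphen's theorem there is then a basis of solutions of the form $R(t)e^{vt}$ with $R$ rational (see Ince (1927), Chapter XV).

(E3) The exponential torus provides a semisimple element $\Lambda\in\fg$ whose eigenvalues on each submodule are the exponents of that submodule.
\smallskip

On replacing $u$ by $1/u$ in \eqref{hyp}, we may assume that $s=\deg P-\deg Q\geq0$. If $s=0$, all the singularities are regular. If $s\geq1$, then in the variable $w=u^{1/s}$ the monic form of \eqref{hyp} has coefficients in $\CC[1/w]$ and is of exponential type. Its exponents are $0$, with multiplicity $\deg Q$, and the numbers $c_0\zeta$, $\zeta^s=1$, for some $c_0\neq0$. We call \eqref{hyp} {\it basic} if it is irreducible and not induced from $\CC(u^{1/j})$ for any $j\geq2$. The next three results are from Katz (1990), Chapter 3.

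\smallskip
(H1) The composition factors of \eqref{hyp} are hypergeometric or of rank one. An irreducible hypergeometric equation that is induced from $\CC(u^{1/j})$ is induced from a hypergeometric equation. Hence, in Definition \ref{def}, it is enough to use basic equations.

(H2) (Theorem 3.6 there.) Consider a basic equation with $s\geq1$ and solution space $U$, and let $\fh$ be the derived Lie algebra of its Galois group. If $s$ is odd, then $\fh=\fsl(U)$. If $s$ is even, then $\fh$ is $\fsl(U)$, $\fsp(U)$ or $\fso(U)$, with the following further possibilities when $s=6$: $\fg_2$ in dimension $7$; $\fso_7$, $\fsl_3$, $\fsl_2^3$, $\fsl_2\times\fsp_4$ or $\fsl_2\times\fsl_4$ in dimension $8$; and $\fsl_3\times\fsl_3$ in dimension $9$, each acting irreducibly.

(H3) (Theorem 3.7.1 there.) An irreducible module without singularities in $\CC^*$, whose irregularities at $0$ and $\infty$ add up to $1$, is hypergeometric.
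\smallskip

Below, a {\it local system} is a representation with finite image of the fundamental group of the $z$-plane minus a finite set. We may enlarge this set freely. The local monodromy at $v$ is denoted by $\sigma_v$. A non-trivial irreducible local system $\cW$ is the system of solutions of a unique simple regular module over the Weyl algebra $\CC[z]\langle\partial_z\rangle$, its middle extension. The substitution $z\mapsto\partial_t$, $\partial_z\mapsto-t$ turns this into a module $\widehat\cW$ over $\CC(t)$. The standard properties of this transform, including the stationary phase formula, are as follows (see Katz (1990), Chapter 2, and Malgrange (1991)):

\smallskip
(F1) $\widehat\cW$ is irreducible and of exponential type, and it determines $\cW$.

(F2) The multiplicity of $v$ as an exponent of $\widehat\cW$ is $\rank(\sigma_v-1)$.

(F3) The action of $T$ on $V/\ker(T-1)$ is conjugate to $\sigma_\infty^{\pm1}$.

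(F4) Translating $\cW$ by $c$ multiplies the solutions of $\widehat\cW$ by $e^{ct}$. The transform of $[\xi]^*\cW$ is $[1/\xi]^*\widehat\cW$, and that of $\cW^\vee$ is $[-1]^*\widehat\cW^\vee$.

\subsection{A necessary condition}
First, we pass from functions to modules.

\begin{lemma}\label{func}
Let $f$ be continuous on $[0,\infty)$, analytic on $(0,\infty)$ and of polynomial growth, with algebraic Laplace transform $\tilde f$. Let $\cW$ range over the non-trivial irreducible constituents of the local system spanned by the branches of $\tilde f$. If $f$ has a closed form, then each $\widehat\cW$ has a non-zero solution in a tower. If all the solutions of all the $\widehat\cW$ lie in a tower on a disc centred on $(0,\infty)$, then $f$ has a closed form.
\end{lemma}
\begin{proof}
Regard $f$ as a distribution supported on $[0,\infty)$. The Laplace transform identifies the Weyl module generated by $f$ with that generated by $\tilde f$. The latter has finite length and no torsion, and it becomes semisimple over $\CC(z)$ because the monodromy is finite. So, it contains the middle extension of each $\cW$. Thus, $\widehat\cW$ has a non-zero solution whose entries are $\CC(t)$-linear combinations of derivatives of $f$. This proves the first assertion.

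The other composition factors of this Weyl module are trivial or supported at a point. Over $\CC(t)$, their transforms are zero or have a solution $e^{vt}$ and rank one. The second assertion follows by variation of constants.
\end{proof}

In the rest of this section, $\cW$ is a non-trivial irreducible local system, $M=\widehat\cW$, and
\begin{equation*}
r=\rank M,\qquad g=\dim\ker(\sigma_\infty-1).
\end{equation*}
We assume that $g\geq1$. As $\sigma_\infty$ is semisimple, (F3) gives the following property:

\smallskip
(J) $T$ has exactly $g$ Jordan blocks of size greater than one. All of them have size $2$ and eigenvalue $1$.
\smallskip

The use of a unipotent element of small rank in the next result goes back to Beukers and Heckman (1989) and Katz (1990), among others.

\begin{proposition}\label{group}
The algebra $\fs=[\fg,\fg]$ is simple and acts irreducibly on $V$. If $r\geq g(g+2)$, then either $\fs$ is $\fsl(V)$ or $\fsp(V)$, or else $g\geq2$ and $\fs$ is $\fso(V)$ or $\fso_7$ in its spin representation.
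\end{proposition}
\begin{proof}
If $V$ were reducible under $G^0$, then the cyclic group $G/G^0$ would have a non-trivial character $\chi$ in $\End_{G^0}(V)$. Then, $T$ would be conjugate to $\chi(T)T$ with $\chi(T)\neq1$, contrary to (J). So, $\fs$ is semisimple and irreducible, and the centre of $\fg$ consists of scalars.

Let $N\in\fs$ be the logarithm of the unipotent part of $T$. By (J), $N^2=0$, $\rank N=g$, and $T$ is the identity on $NV$. The space $V$ is a tensor product of representations of the simple ideals of $\fs$. If $N$ had non-zero components in two of them, its square would not vanish. So, $N$ lies in one simple ideal $\fs_1$, which is normalized by $T$ and hence by $G$.

Write $V=V_1\otimes V_2$, with $\fs_1$ acting on $V_1$ and the other simple ideals on $V_2$. The commutant $\End(V_2)$ of $\fs_1$ is stable under $G$. It acts faithfully on $NV=NV_1\otimes V_2$, where $T=1$. So, $T$ acts trivially on $\End(V_2)$. By (E2), $G$ acts on $\End(V_2)$ through a commutative group. Thus, $\fs=\fs_1$.

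A highest root vector $N_0$ lies in the closure of the orbit of $N$. So, $N_0^2=0$ on $V$, and $g_0=\rank N_0\leq g$. The first property says that the highest weight of $V$ takes the value $1$ on the coroot of the highest root. These representations are the following:
\begin{itemize}
\item the standard representations of $\fsl_p$ and $\fsp_p$ and their duals, with $g_0=1$, and that of $\fso_p$, $p\geq7$, with $g_0=2$;
\item the other fundamental representations of $\fsl_p$ and $\fsp_p$. For the $j$th one, $g_0\geq p-2$, and $r/g_0$ equals $\frac{p(p-1)}{j(p-j)}$ and $\frac{p(p+1)}{j(p+2-j)}$, respectively, which is less than $p$;
\item the spin representations of $\fso_p$, $p\geq7$, with $r=4g_0$;
\item those of exceptional algebras with $(r,g_0)=(7,2)$, $(26,6)$, $(27,6)$, $(56,12)$.
\end{itemize}
The inequality $r\geq g_0(g_0+2)$ leaves only the first item and the spin representations of dimension $8$. The image of $\fso_8$ in a half-spin representation is $\fso(V)$. This completes the proof.
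\end{proof}

Let $A$ be the submodule of $\End M$ that corresponds to $\fs\subset\End V$. It is irreducible over the algebraic closure $K_0$ of $\CC(t)$. The next result shows that nested arguments give nothing beyond monomial ones. Its second step is an Ax--Schanuel argument in the spirit of Ax (1971) and Bl\'azquez-Sanz {\it et al.} (2021).

\begin{proposition}\label{mono}
Suppose that $M$ has a non-zero solution in a tower. Then, there are a basic equation $\cE$ with $s\geq1$ and a constant $c\neq0$ such that $A$ embeds over $K_0$ in $\End\cE_0$, where $\cE_0$ is the pullback of $\cE$ by $u=(ct)^s$.
\end{proposition}
\begin{proof}
Shrink the disc, use (H1), adjoin at each step all the solutions of the linear equation involved, and take algebraic closures. This gives algebraically closed fields $K_0\subset K_1\subset\dots\subset K_J$ with constants $\CC$. Each $K_{i+1}$ is the algebraic closure of a Picard--Vessiot extension $E_i$ of $K_i$, which either has a commutative group or comes from a basic equation with argument in $K_i$.

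{\it Step 1.} Let $\fg_i$ be the Lie algebra of the Galois group of $M$ over $K_i$. Then, $\fg_{i+1}$ is an ideal of $\fg_i$, and so each $\fg_i$ contains $\fs$ or consists of scalars. As $\fg_J$ kills a non-zero vector, there is a last $i<J$ with $\fs\subset\fg_i$. Put $K=K_i$.

The Galois group of $A$ over $K$ is the adjoint group of $\fs$. Its group over $E_i$ is a finite normal subgroup of this, and hence trivial. So, $\mathrm{Gal}(E_i/K)$ maps onto the adjoint group, and $\fs$ is a quotient of its Lie algebra. Therefore, $E_i$ comes from the pullback $u^*\cE$ of a basic equation by some $u\in K$, and $A$ is a composition factor of $\End(u^*\cE)$ over $K$.

{\it Step 2.} We show that $u\in K_0$. The space $\Omega=\Omega_{K/\CC}$ of K\"ahler differentials is a module over $K$ under the Lie derivative $(f_1\,\mathrm df_2)'=f_1'\,\mathrm df_2+f_1\,\mathrm d(f_2')$. All its composition factors are trivial. Indeed, $(\mathrm dt)'=0$. Also, if $Z$ is a fundamental matrix generating $E_j$, then the entries of $Z^{-1}\mathrm dZ$ span $\Omega_{K_{j+1}/K_j}$ and have derivative zero there.

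Choose a composition factor $B$ of $\End\cE$ over $\overline{\CC(u)}$ that has $A$ as a composition factor over $K$. Put $R=A^\vee\otimes B$, over $K$. Both $A$ and the trivial module are composition factors of $R$. Fix a simple submodule $R_0$ of $R$, and let $R_1$ be the largest submodule whose composition factors are all isomorphic to $R_0$. Then, $0\neq R_1\neq R$, and $R/R_1$ has no submodule isomorphic to $R_0$.

Let $S_1(t)$ and $S_2(u)$ be the matrices of $A^\vee$ and $B$. Then,
\begin{equation*}
\nabla=\mathrm d-(S_1(t)\otimes1)\,\mathrm dt-(1\otimes S_2(u))\,\mathrm du:\ R\to R\otimes\Omega
\end{equation*}
is an integrable connection. Its contraction with the derivation of $K$ is the module structure of $R$. By Cartan's formula, $\nabla$ commutes with the derivations of $R$ and $R\otimes\Omega$. So, the induced $K$-linear map $R_1\to(R/R_1)\otimes\Omega$ is a morphism of modules. Its target is filtered by copies of $R/R_1$, and thus has no submodule isomorphic to $R_0$. Hence, the map is zero, that is, $R_1$ is stable under $\nabla$.

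Suppose that $t$ and $u$ are algebraically independent. All our data are defined over the function field of a complex variety that dominates the $(t,u)$-plane. Through a general point of it passes an algebraic curve on which $u$ is constant and $t$ is not. On this curve, $B$ is trivial and $A^\vee$ is irreducible. So, the fibre of $R_1$ at the point is the full fibre of $A^\vee$ tensored with a subspace of the fibre of $B$. The same holds with the two factors exchanged. Thus, $R_1$ is $0$ or $R$, a contradiction.

{\it Step 3.} The Galois Lie algebra of $A\oplus u^*\cE$ over $K_0$ is reductive, and it has a unique simple ideal that acts non-trivially on $A$. The Lie algebra over $K$ is reached by a chain of ideals. So, it is an ideal, and it contains this simple ideal. By Step 1, the simple ideal acts non-trivially on $u^*\cE$. Therefore, $A$ embeds in $\End(u^*\cE)$ already over $K_0$.

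Embed $K_0$ in the field of convergent Puiseux series at $t=\infty$. By (E2), $A$ has a non-zero exponent. So, $s\geq1$ and $u(t)\to\infty$. Put $w=u^{1/s}$. The exponential parts of $\End(u^*\cE)$ come from constant multiples of $w(t)$. Hence, $w(t)=ct+O(1)$ with $c\neq0$.

Let $Z(w)$ be a fundamental matrix of $\cE$ in the variable $w$. The coefficients of this system are bounded at infinity. By Gronwall's inequality, the matrix $Z(w(t))Z(ct)^{-1}$, continued along the segment from $ct$ to $w(t)$, is bounded together with its inverse. It is single valued in a root of $t$, and so it is a convergent Puiseux series. Thus, $u^*\cE\cong\cE_0$ near infinity, and we get an embedding of $A$ in $\End\cE_0$ that is meromorphic at infinity in some $t^{1/j}$. This embedding solves a system of exponential type. So, it continues to the punctured $t^{1/j}$-plane and is meromorphic at $0$. It is therefore rational in $t^{1/j}$.
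\end{proof}

\begin{theorem}\label{crit}
Let $g\geq1$ and $r\geq g(g+2)$. If $\widehat\cW$ has a non-zero solution in a tower, then one of the following holds:

(I) For some $1\leq s\leq r$, $c\in\CC$ and $c'\neq0$, the exponents are $c$, with multiplicity $r-s$, and the numbers $c+c'\zeta$, $\zeta^s=1$. Moreover, a rotation of order $s$ about $c$ carries $\cW$ to an isomorphic local system, or possibly to $\cW^\vee$ if $r=s=4$.

(II) $r=4$, and there are two distinct exponents, each of multiplicity two.

(III) $r=8$, $g=2$, and the mean of the exponents occurs at most twice as an exponent.
\end{theorem}
\begin{proof}
Take $\cE_0$ from Proposition \ref{mono}, with $U$ and $\fh$ as in (H2). The Galois Lie algebra of $M\oplus\cE_0$ is reductive. Its unique simple ideal that acts non-trivially on $V$ is a copy of $\fs$, and this ideal acts non-trivially on $U$. So, $\fs$ is a simple ideal of $\fh$.

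Suppose that $\fh=\fs$ and $V\cong U$ as representations of $\fs$. The line $\Hom_{\fs}(U,V)$ is stable under the Galois group. So, $M\cong L\otimes\cE_0$, where $L$ has rank one and a solution $e^{ct}t^\gamma$. As $[\zeta]^*\cE_0\cong\cE_0$ for $\zeta^s=1$, we get (I) from (F1) and (F4). The case $V\cong U^\vee$ is the same.

Otherwise, a comparison of Proposition \ref{group} with (H2) leaves three cases:

(1) $r=8$, $g=2$, $\fh=\fso(U)$ with $\dim U\in\{7,8\}$, and $V$ is a spin representation;

(2) $r=4$, $s\in\{2,4\}$, $\fh=\fso(U)$ with $\dim U\in\{5,6\}$, and $V$ is a spin representation;

(3) $r\in\{3,4\}$ and $s=6$.

\noindent Translate $\cW$ so that the exponents of $M$ have mean zero, and put $\zeta=e^{2\pi i/s}$. In (1) and (2), $s$ is even. By (E3), the exponents of $M$ are then, up to a common factor,
\begin{equation*}
\pm\epsilon_1\pm\epsilon_2\pm\dots\pm\epsilon_p,\qquad(\epsilon_1,\dots,\epsilon_p)=(1,\zeta,\dots,\zeta^{s/2-1},0,\dots,0),
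\end{equation*}
where $p=\lfloor\dim U/2\rfloor$ and the parity of the signs is fixed if $\dim U$ is even. For $s\leq8$, such a sum vanishes only if $s=6$, and then for at most two choices of signs. So, (1) gives (III). In (2), $s=2$ gives (II), and for $s=4$ the exponents form a square with centre $0$.

It remains to find the rotation in (2) with $s=4$, and in (3). The pullback $[\zeta]^*$ preserves $\cE_0$, and so it permutes the modules over $K_0$ attached to the simple ideals of $\fh$. At most two of these ideals are isomorphic to $\fs$, and only one if $s=4$. Thus, $[\eta]^*A\cong A$ over $K_0$, where $\eta=\zeta$ if $s=4$ and $\eta=\zeta^2$ if $s=6$. So, the same simple ideal acts on both summands of $M\oplus[\eta]^*M$, and the two representations are isomorphic or dual. As above, $[\eta]^*M$ is isomorphic to $L\otimes M$ or $L\otimes M^\vee$ with $L$ of rank one.

The exponent of $L$ is zero because the means are zero, and its monodromy is trivial by (J). So, $L$ is trivial. For $s=4$, this gives (I). For $s=6$, it gives $[\eta^2]^*M\cong M$ with $\eta^2$ of order three. As $r\leq4$ and the exponents are not all zero, (I) holds with $3$ in place of $s$.
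\end{proof}

\section{Erlang queue with multiple arrivals}\label{sec3}
Let $\mu>0$, $\lambda_l>0$ and $\lambda_m\geq0$ for $m<l$. Put $\lambda=\lambda_1+\dots+\lambda_l$, $\nu=k\mu$, $d=kl$ and $n=d+1$. Let $p_j(t)$ be the probability that $j$ phases of service are present at time $t$ in the initially empty queue. These are the {\it state-phase} probabilities, listed in a single sequence. They satisfy
\begin{equation}\label{fwd}
p_0'=-\lambda p_0+\nu p_1,\qquad p_j'=-(\lambda+\nu)p_j+\nu p_{j+1}+\sum_{m=1}^l\lambda_mp_{j-mk},\quad j\geq1,
\end{equation}
with $p_j=0$ for $j<0$. Let $\mathcal M(t)=\sum_jjp_j(t)$ be the mean queue length in phases. For $j\geq1$, let $F_j(t)$ be the probability that a busy period started by $j$ phases ends by time $t$. We call the functions $p_j$, $\mathcal M$ and $F_j$ the {\it transient characteristics} of the queue.

Let
\begin{equation*}
H(x)=\frac{\nu}{x}-(\lambda+\nu)+\sum_{m=1}^l\lambda_mx^{mk}.
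\end{equation*}
For $\mathrm{Re}\,z>0$, let $\theta=\theta(z)$ be the unique root of $H(x)=z$ in the unit disc. It is known that (see Luchak (1958), Pote and Kataria (2025), Section 2)
\begin{equation}\label{lap}
\tilde p_0(z)=\frac{\theta}{\nu(1-\theta)},\qquad\tilde F_j(z)=\frac{\theta^j}{z},\qquad\mathcal M'(t)=H'(1)+\nu p_0(t).
\end{equation}

The Laplace transform of every transient characteristic lies in $\CC(\theta)$ but not in $\CC(z)$. For $p_0$ and $\mathcal M$, this holds because $\theta$ has degree $n\geq2$ over $\CC(z)$. By \eqref{fwd}, $\tilde p_j$ is a polynomial plus $\tilde p_0$ times a polynomial of degree $j$. For $F_j$, note that $x^j$ is not a rational function of $H(x)$, as it separates the two poles of $H$. These transforms are holomorphic at infinity, and so the characteristics are entire functions.

The monodromy group of $H$ permutes the $n$ roots of $H(x)=z$ transitively. At infinity, it has one cycle of length $1$ and one of length $d$. So, it is doubly transitive, and the permutation local system is $\mathbf 1\oplus\cV$ with $\cV$ non-trivial, irreducible and self-dual. The branches of the Laplace transform of a transient characteristic span $\cV$ or $\mathbf 1\oplus\cV$.

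The eigenvalues of $\sigma_\infty$ on $\cV$ are the $d$th roots of unity, and so $g=1$. By (F2), the exponents of $\widehat\cV$ are the finite critical values of $H$, and $v$ has multiplicity
\begin{equation}\label{mult}
n-\#H^{-1}(v).
\end{equation}
As $x^2H'(x)$ has $n$ roots, all non-zero, we have $r=n$.

The following result will be used.

\begin{lemma}\label{rigid}
If $\cV$ is invariant under $z\mapsto c+\xi(z-c)$, then $H(x/\xi)-c=\xi(H(x)-c)$.
\end{lemma}
\begin{proof}
Let $X$ and $X'$ be the fibres of $H$ and $H_1=c+\xi(H-c)$ over a base point. Both permutation representations are $\mathbf 1\oplus\cV$. So, the fundamental group has two orbits on $X\times X'$. Let $x_0\in X$ and $x_0'\in X'$ be the fixed points of $\sigma_\infty$ that belong to the pole $x=0$. The two orbits divide $X\times\{x_0'\}$ into two non-empty sets stable under $\sigma_\infty$, which must be its two cycles. Thus, the orbit of $(x_0,x_0')$ is the graph of an equivariant bijection. Hence, $H_1=H\circ\phi$ for a M\"obius map $\phi$ that fixes $0$, and so also $\infty$. The residues at $0$ give $\phi(x)=x/\xi$.
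\end{proof}

\begin{theorem}\label{order}
Let $kl\geq2$. The derived Galois Lie algebra of $\widehat\cV$ is $\fsp_{kl+1}$ if $mk$ is odd whenever $\lambda_m>0$, and it is $\fsl_{kl+1}$ otherwise. No transient characteristic can be obtained from $\CC(t)$ by successively adjoining algebraic functions, integrals, and solutions of homogeneous linear differential equations of order at most $kl$ over the preceding field.
\end{theorem}
\begin{proof}
By Proposition \ref{group}, $\fs$ is $\fsl_n$ or $\fsp_n$. Let $c$ be the mean of the exponents, and let $M$ be $\widehat\cV$ twisted by $e^{-ct}$. Then, $\fs=\fsp_n$ if and only if $M^\vee\cong L\otimes M$ for some $L$ of rank one. Such an $L$ is trivial, as in the proof of Theorem \ref{crit}. By (F4), the condition means that $\cV$ is invariant under $z\mapsto2c-z$. By Lemma \ref{rigid}, this holds if and only if $H$ is an odd function plus a constant.

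For the second assertion, we argue as in Singer (1985). The proofs of Lemma \ref{func} and of Step 1 of Proposition \ref{mono} apply to any chain of Picard--Vessiot extensions. They would make $\fs$ a quotient of a subalgebra of $\mathfrak{gl}_d$. By Levi's theorem, $\fs$ would have a faithful representation of dimension $d<n$, which is impossible.
\end{proof}

\begin{remark}
Bessel, Kummer and Gauss functions satisfy equations of order two. So, whatever arguments are used, they give the transient solution only when $k=l=1$.
\end{remark}

Now, we determine the queues that have a closed form.

\begin{theorem}\label{main1}
Let $f$ be any transient characteristic. Then, $f$ has a closed form if and only if one of the following holds:

(a) The batch size is constant, that is, $\lambda_m=0$ for all $m<l$.

(b) $k=1$, and there are $\beta>0$ and integers $s\geq1$, $q\geq2$ with $sq=l+1$ such that $\lambda_m$ is the coefficient of $x^{m+1}$ in $\mu(1+\beta x^s)^q$ for $1\leq m\leq l$.

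(c) $k=1$, $l=3$ and $(\lambda_1,\lambda_2,\lambda_3)=\mu(30\beta^2,36\beta^3,9\beta^4)$ for some $\beta>0$.
\end{theorem}
\begin{proof}
{\it Necessity.} If $d=1$, then (a) holds. Let $d\geq2$. By Lemma \ref{func}, Theorem \ref{crit} applies to $\cV$, and (III) is excluded as $g=1$.

Suppose that (I) holds. As $\cV$ is self-dual, Lemma \ref{rigid} shows that $x(H(x)-c)$ is a polynomial in $x^s$. Its constant term is $\nu$, and by \eqref{mult} it has exactly $s$ distinct roots. Thus,
\begin{equation}\label{binom}
H(x)=c+\frac{\nu(1+\beta x^s)^q}{x},\qquad sq=n,\quad\beta\neq0.
\end{equation}
If $q=1$, we get (a). Let $q\geq2$. If $s\geq2$, then $H$ contains the powers $x^{s-1}$ and $x^{2s-1}$. If $s=1$, then $q\geq3$ and $H$ contains $x$ and $x^2$. In both cases, the two degrees are coprime multiples of $k$, and the two coefficients are positive. So, $k=1$ and $\beta>0$, which is (b).

Suppose that (II) holds, so that $n=4$. As $H''>0$ on $(0,\infty)$, the minimum $v$ of $H$ on this half-line is attained at a single point, which is a double root of $H-v$. By \eqref{mult}, $H-v$ has exactly one other root. This root is double and real, and hence negative. So,
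\begin{equation}\label{tetra}
x(H(x)-v)=\nu(1-\beta_1x-\beta_2x^2)^2,\qquad\beta_1\in\mathbb R,\quad\beta_2>0.
\end{equation}
The remaining critical points are the roots of $1+\beta_1x+3\beta_2x^2$, and they have a common critical value $v'\neq v$. If they were distinct, then $x(H-v')$ would also be the square of a quadratic. But a non-zero difference of the squares of two quadratics has degree at least two, and cannot equal $(v'-v)x$. Hence, $\beta_1^2=12\beta_2$. The coefficient of $x^2$ in $H$ is $2\nu\beta_1\beta_2$, and so $\beta_1>0$. On putting $\beta_1=6\beta$ and $\beta_2=3\beta^2$ in \eqref{tetra}, we get (c).

{\it Sufficiency of (a) and (b).} Here, \eqref{binom} holds, with $q=1$, $s=n$ and $\beta=\lambda_l/\nu$ in case (a). So, $\theta=\nu(z-c)^{-1}(1+\beta\theta^s)^q$. By Lagrange's expansion and \eqref{lap},
\begin{equation}\label{busy}
F_j'(t)=\frac{je^{ct}}{t}\sum_{i=0}^\infty\binom{q(j+si)}{i}\beta^i\frac{(\nu t)^{j+si}}{(j+si)!}.
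\end{equation}
The ratio of consecutive terms is $t^s$ times a rational function of $i$. So, the series is hypergeometric, and $F_j$ has a closed form. Next, the equation $z=H(\theta)$ can be written as $z\theta=\nu(1-\theta)-\theta\sum_m\lambda_m(1-\theta^{mk})$. On using this in \eqref{lap}, we get
\begin{equation}\label{p0}
p_0(t)=1-\frac1\nu\sum_{m=1}^l\lambda_m\sum_{j=1}^{mk}F_j(t).
\end{equation}
The other $p_j$ follow from \eqref{fwd} by differentiation, and $\mathcal M$ from \eqref{lap} by integration.

{\it Sufficiency of (c).} Here, \eqref{tetra} holds with $\beta_1^2=12\beta_2$. So, $\widehat\cV$ has two exponents, each of multiplicity two. Let $M$ be its twist by an exponential for which they are $\pm\kappa$. By (F3), $T$ has the eigenvalues $1,1,e^{2\pi i/3},e^{-2\pi i/3}$. So, $\det M$ is trivial, and $\bigwedge^2M$ is self-dual. Also, $M^\vee\cong[-1]^*M$ by (F4). Thus,
\begin{equation*}
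[-1]^*{\textstyle\bigwedge^2}M\cong{\textstyle\bigwedge^2}M.
\end{equation*}
By Theorem \ref{order}, $\fs=\fsl_4$, and so $\bigwedge^2M$ is irreducible. By Schur's lemma, the isomorphism can be scaled to an involution. Hence, $\bigwedge^2M$ is the pullback by $u=t^2$ of an irreducible module of rank six over $\CC(u)$. This module has no singularity in $\CC^*$ and is regular at $0$.

The exponents of $\bigwedge^2M$ are $2\kappa,-2\kappa,0,0,0,0$. So, the slopes at $u=\infty$ are $\frac12,\frac12,0,0,0,0$, and the irregularity is $1$. By (H3), the module is hypergeometric, with $\deg P=6$ and $\deg Q=4$. The kernel of the action of $GL_4$ on $\bigwedge^2\CC^4$ is $\{\pm1\}$. So, the solutions of $M$ lie in an extension of degree at most two of the Picard--Vessiot field of $\bigwedge^2M$. Now, Lemma \ref{func} gives the required result.
\end{proof}

\begin{remark}
For $l=1$, the series in \eqref{busy} are generalized Bessel functions of the kind used by Luchak (1956) and Griffiths {\it et al.} (2006). If all the $\lambda_m$ are positive, as in Pote and Kataria (2025), then no queue with $k\geq2$ and $l\geq2$ has a closed form, and a queue with $k=1$ and $l=2$ has one exactly when $\lambda_1^3=27\mu\lambda_2^2$.
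\end{remark}

\begin{remark}
For algebraic rates, $p_0$ is an $E$-function, because its Laplace transform is algebraic and holomorphic at infinity. So, Theorems \ref{order} and \ref{main1} give $E$-functions without a closed form, with derived Galois Lie algebra $\fsl_n$, for every $n\geq3$. The examples of Fres\'an and Jossen (2021) have $n=3$.
\end{remark}

\section{Time-changed Erlang queue with multiple arrivals}\label{sec4}
Let $0<\alpha<1$, and let $\{Y_\alpha(t)\}_{t\geq0}$ be an inverse $\alpha$-stable subordinator independent of the queue. To a transient characteristic $f$ there corresponds the characteristic $f^\alpha(t)=\mathbb Ef(Y_\alpha(t))$ of the time-changed queue. Its Laplace transform is (see Pote and Kataria (2025), Section 3)
\begin{equation}\label{sub}
\tilde f^\alpha(z)=\frac{\Phi(z^\alpha)}{z},\qquad\Phi(w)=w\tilde f(w).
\end{equation}
The function $\Phi$ is algebraic but not rational. It is holomorphic for $\mathrm{Re}\,w>0$ and at infinity. So, \eqref{sub} can be inverted along a Hankel contour whose rays have arguments $\pm\varphi$, with $\pi/2<\varphi<\min\{\pi,\pi/(2\alpha)\}$. In particular, $f^\alpha$ is analytic in a sector around $(0,\infty)$.

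\subsection{Irrational index}
A series $\sum_je_j\tau^j$ has exact Gevrey order $\gamma>0$ if the series $\sum_je_j\tau^j/\Gamma(1+\gamma j)$ has a finite positive radius of convergence. We use the following result (see Malgrange (1989), Sibuya (1990), Appendix 2). A divergent formal power series that satisfies a non-trivial algebraic differential equation has an exact Gevrey order. This order is the reciprocal of a slope of a Newton polygon, and so it is rational.

\begin{theorem}\label{irr}
If $\alpha$ is irrational, then no $f^\alpha$ satisfies a non-trivial algebraic differential equation over $\CC(t)$. In particular, no $f^\alpha$ has a closed form.
\end{theorem}
\begin{proof}
Let $\Phi(w)=\sum_{j\geq j_0}c_jw^{j/q}$ be the Puiseux expansion at $0$. Its radius of convergence is finite. Otherwise, the algebraic function $\Phi$ would be a Laurent polynomial in $w^{1/q}$, and hence rational, as it is single valued near infinity. Put $\gamma=\alpha/q$ and $\tau=t^{-\gamma}$. By Watson's lemma for Hankel integrals,
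\begin{equation}\label{asym}
f^\alpha(t)\sim\sum_{j\geq j_0}\frac{c_j\tau^j}{\Gamma(1-\gamma j)}
\end{equation}
as $t\to\infty$ in a sector. So, the expansion may be differentiated term by term. For $j\geq1$, its $j$th coefficient is $\pi^{-1}\Gamma(\gamma j)c_j\sin(\pi\gamma j)$.

Suppose that $|c_j\sin(\pi\gamma j)|^{1/j}\to0$. As $\Phi$ is algebraic, the $c_j$ satisfy a linear recurrence with polynomial coefficients. So, for some integer $C$ and all large $j$,
\begin{equation*}
|c_j|\leq j^C\max_{1\leq i\leq C}|c_{j-i}|.
\end{equation*}
As $\gamma$ is irrational, there is an $\epsilon>0$ such that the indices with $|\sin(\pi\gamma j)|<\epsilon$ are more than $C$ apart. We have $|c_j|^{1/j}\to0$ along the other indices, and then along all indices by the last inequality. This contradicts the finiteness of the radius of convergence. Thus, the part $j\geq0$ of \eqref{asym} has the irrational exact Gevrey order $\gamma$.

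If $f^\alpha$ were differentially algebraic, there would be a polynomial relation with constant coefficients among the functions $(t\partial_t)^if^\alpha$. Since $t\partial_t=-\gamma\tau\partial_\tau$, the series \eqref{asym}, and hence its part $j\geq0$, would be differentially algebraic in $\tau$. This contradicts the result quoted above. Finally, a tower has finite transcendence degree, and so its elements are differentially algebraic.
\end{proof}

\subsection{Rational index}
The following variant of Lemma \ref{rigid} will be used.

\begin{lemma}\label{twist}
Let $\xi\in\CC^*$, and let $\chi$ be a local system of rank one on $\CC^*$. If $[\xi]^*\cV\cong\cV\otimes\chi$, then $\chi^2=1$ and $\xi=1$.
\end{lemma}
\begin{proof}
On $(0,\infty)$, we have $H''>0$, $H(1)=0$, and $H\to\infty$ at both ends. So, $H$ has two simple roots or one double root there. Thus, $\sigma_0^2$ fixes at least two points of the fibre, and its trace on $\cV$ is positive. As $\sigma_0$ is conjugate to $\chi(\sigma_0)\sigma_0$, we get $\chi^2=1$.

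If $\cV\otimes\chi\cong\cV$, then Lemma \ref{rigid} gives $H(x/\xi)=\xi H(x)$. The constant term of $H$ is not zero, and so $\xi=1$.

Suppose that $\cV\otimes\chi\not\cong\cV$. Then, $\sigma_0$ is conjugate to $-\sigma_0$, so that $d$ is even and $n$ is odd. Also, $\cV$ remains irreducible under $\ker\chi$. Let $X$ and $X'$ be the fibres of $H$ and $H/\xi$ over a base point. Under $\ker\chi$, both permutation representations are $\mathbf 1\oplus\cV$, and so $\ker\chi$ has two orbits on $X\times X'$. Extend the given isomorphism by zero on the constants. Its matrix $\Theta$ is non-zero, has zero row sums, and satisfies $\Theta(\sigma x,\sigma x')=\chi(\sigma)\Theta(x,x')$ for every loop $\sigma$. So, its entries take at most two values, and the set of these values is symmetric about $0$. Hence, all its entries are $\pm c$ for some $c\neq0$. A row of odd length cannot then sum to zero, a contradiction.
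\end{proof}

\begin{theorem}\label{main2}
Let $0<\alpha<1$, and let $f$ be any transient characteristic. Then, $f^\alpha$ has a closed form if and only if $\alpha$ is rational, $k=l=1$ and $\lambda=\mu$.
\end{theorem}
\begin{proof}
By Theorem \ref{irr}, we may assume that $\alpha=a/b$ with coprime integers $1\leq a<b$.

{\it Sufficiency.} Here, $H(x)=\lambda(1-x)^2/x$. From \eqref{fwd} and \eqref{lap}, we get $\tilde p_j=\theta^j(1-\theta)/z$ and $\tilde{\mathcal M}=\lambda(1-\theta)/z^2$. So, $p_j^\alpha=F_j^\alpha-F_{j+1}^\alpha$, where $F_0^\alpha=1$. By Lagrange's expansion and \eqref{sub},
\begin{equation*}
F_j^\alpha(t)=\sum_{i=j}^\infty(-1)^{i-j}\frac ji\binom{2i}{i-j}\frac{(\lambda t^\alpha)^i}{\Gamma(1+\alpha i)},\qquad
\mathcal M^\alpha(t)=\sum_{i=0}^\infty\frac{(-1)^i}{i+1}\binom{2i}{i}\frac{(\lambda t^\alpha)^{i+1}}{\Gamma(1+\alpha+\alpha i)}.
\end{equation*}
The terms in one residue class of $i$ modulo $b$ add up to a power of $t$ times a hypergeometric series in $t^a$. So, these are closed forms.

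{\it Necessity.} Let $n_0=\#H^{-1}(0)$. The root $x=1$ of $H$ is at most double. So, $n_0=1$ only if $k=l=1$ and $\lambda=\mu$. We assume that $n_0\geq2$ and that $f^\alpha$ has a closed form, and derive a contradiction.

{\it Step 1.} First, we identify the local system. Write $\pi_j(y)=y^j$, and let $C_j$ be the group of $j$th roots of unity. By Clifford's theorem, $\pi_a^*\cV$ is a sum of $h$ non-isomorphic irreducible systems, permuted transitively by $C_a$. Here, $h$ is the number of characters $\chi$ of $C_a$ with $\cV\otimes\chi\cong\cV$. By Lemma \ref{twist}, $h\leq2$. Put $a'=a/h$ and $d'=d/h$, and let $\cU$ be one of the summands. It has rank $d'$.

Suppose that $[\eta]^*\cU\cong\cU$. Then, the pullbacks of $[\eta^a]^*\cV$ and $\cV$ by $\pi_a$ have a common constituent. So, these two systems differ by a character of $C_a$, and Lemma \ref{twist} gives $\eta^a=1$. Thus, the group of such $\eta$ is exactly $C_{a'}$. As $a'$ and $b$ are coprime, Mackey's criterion shows that the direct image $\cW=\pi_{b*}\cU$ is irreducible. Also, $[\eta^b]^*\cW\cong\cW$ if and only if $[\eta]^*\cU\cong[\eta']^*\cU$ for some $\eta'\in C_b$. Hence,
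\begin{equation}\label{stab}
\{\xi\in\CC^*:[\xi]^*\cW\cong\cW\}=C_{a'}.
\end{equation}

By \eqref{sub}, the branches of $\tilde f^\alpha$ span a subquotient of $\pi_{b*}\mathbf 1\oplus\pi_{b*}\pi_a^*\cV$. If they involved only the first summand, then $\Phi(y^a)$ would be rational in $y$. Being a power series in $y^{-a}$, it would be rational in $y^a$, which is false. So, we can choose $\cU$ such that $\cW$ occurs. By Lemma \ref{func}, $\widehat\cW$ has a non-zero solution in a tower.

{\it Step 2.} Next, we count. The $h$ summands are rotations of one another, and so they contribute equally to each count. The invariants of $\cW$ at $0$ and at $\infty$ have the same dimensions as those of $\cU$. Thus,
\begin{equation*}
g=\gcd(a,d)/h,\qquad1\leq g\leq\min\{a',d'\}.
\end{equation*}
By \eqref{mult}, the non-zero exponents of $\widehat\cV$ have total multiplicity $n_0$. The non-zero exponents of $\widehat\cW$ are the $b$th powers of the singular points of $\cU$ in $\CC^*$, and they have total multiplicity $a'n_0$. The exponent $0$ has multiplicity
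\begin{equation}\label{m0}
m_0=(b-1)d'+\rank\big((\sigma_0-1)|_{\cU}\big)\geq ad'\geq g^2.
\end{equation}
So, $r=m_0+a'n_0\geq g(g+2)$, and Theorem \ref{crit} applies.

{\it Step 3.} Finally, we exclude its three cases.

In case (III), we have $a'\geq g=2$. By \eqref{stab}, the mean of the exponents is $0$. But $m_0\geq4$, a contradiction.

In case (II), we have $m_0=2$, $a'=1$ and $n_0=2$, and there is only one distinct non-zero exponent. Suppose that $h=1$. Then, $a=1$, and $d\leq2$ by \eqref{m0}. If $d=2$, then $n_0<n$, so that $\sigma_0\neq1$ and $m_0\geq3$. If $d=1$, then $H$ has the two distinct negative critical values $-(\sqrt\lambda\pm\sqrt\mu)^2$, whose $b$th powers are distinct. Suppose that $h=2$. Then, $a=2$, and \eqref{m0} gives $b=3$ and $d=2$. The monodromy group of $\cV$ is $S_3$, and the two summands of $\pi_2^*\cV$ are mutually inverse characters of $A_3$. They have the same singular points and are exchanged by $y\mapsto-y$. So, there are two distinct non-zero exponents $\pm y_1^3$. Each possibility gives a contradiction.

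In case (I), suppose first that $m_0\geq2$. Only $c$ can be a repeated exponent. So, $c=0$ and $s=a'n_0<r$. Then, $\cW$ is invariant under a rotation of order $a'n_0>a'$ about $0$, contrary to \eqref{stab}.

It remains to consider case (I) with $m_0=1$. Then, $b=2$ and $a=d=1$. The exponents are $0$ and two distinct positive numbers. So, $s=2$, the exponents are $0,c,2c$, and $\cW$ is invariant under $z\mapsto2c-z$. The system $\cW$ is irreducible, self-dual and of rank two, with a reflection at each of these three points. Let $\chi_v$ be the quadratic character of $\sqrt{z-v}$. As $\cW$ is a direct image under $\pi_2$, it is invariant under twisting by $\chi_0$. By symmetry, the same holds for $\chi_{2c}$. By self-duality, it holds for $\det\cW=\chi_0\chi_c\chi_{2c}$. These generate a group of eight characters, each of which occurs in $\End\cW$. But $\End\cW$ has rank four. This completes the proof.
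\end{proof}

\begin{remark}
For $l=1$, Theorem \ref{main2} applies to the fractional Erlang queue of Ascione {\it et al.} (2020), and for $k=l=1$ to the initially empty fractional $M/M/1$ queue of Cahoy {\it et al.} (2015). Both have closed forms at $\alpha=1$. Unless $k=1$ and $\lambda=\mu$, they have none for any $0<\alpha<1$. Mittag-Leffler functions of irrational index are not among the generators in Definition \ref{def}, and we make no claim about formulas that use them.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ALP} Ascione, G., Leonenko, N. and Pirozzi, E. (2020). Fractional Erlang queues. {\it Stochastic Process. Appl.} 130, 3249--3276.
\bibitem{Ax} Ax, J. (1971). On Schanuel's conjectures. {\it Ann. of Math.} 93, 252--268.
\bibitem{Ba} Bailey, N. T. J. (1954). A continuous time treatment of a simple queue using generating functions. {\it J. Roy. Statist. Soc. Ser. B} 16, 288--291.
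\bibitem{BH} Beukers, F. and Heckman, G. (1989). Monodromy for the hypergeometric function ${}_nF_{n-1}$. {\it Invent. Math.} 95, 325--354.
\bibitem{BCFN} Bl\'azquez-Sanz, D., Casale, G., Freitag, J. and Nagloo, J. (2021). A differential approach to Ax--Schanuel, I. arXiv:2102.03384.
\bibitem{BM} Bousquet-M\'elou, M., Elvey Price, A., Franceschi, S., Hardouin, C. and Raschel, K. (2025). On the stationary distribution of reflected Brownian motion in a wedge: differential properties. {\it Electron. J. Probab.} 30.
\bibitem{CPP} Cahoy, D. O., Polito, F. and Phoha, V. (2015). Transient behavior of fractional queues and related processes. {\it Methodol. Comput. Appl. Probab.} 17, 739--759.
\bibitem{DHRS} Dreyfus, T., Hardouin, C., Roques, J. and Singer, M. F. (2018). On the nature of the generating series of walks in the quarter plane. {\it Invent. Math.} 213, 139--203.
\bibitem{FJ} Fres\'an, J. and Jossen, P. (2021). A non-hypergeometric $E$-function. {\it Ann. of Math.} 194, 903--942.
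\bibitem{FLQ} Fres\'an, J., Lam, Y. H. J. and Qin, Y. (2025). On Siegel's problem and Dwork's conjecture for $G$-functions. arXiv:2502.02147.
\bibitem{GLW} Griffiths, J. D., Leonenko, G. M. and Williams, J. E. (2006). The transient solution to $M/E_k/1$ queue. {\it Oper. Res. Lett.} 34, 349--354.
\bibitem{In} Ince, E. L. (1927). {\it Ordinary Differential Equations}. Longmans, Green and Co., London.
\bibitem{Ka} Katz, N. M. (1990). {\it Exponential Sums and Differential Equations}. Ann. of Math. Stud. 124, Princeton University Press, Princeton.
\bibitem{LR} Ledermann, W. and Reuter, G. E. H. (1954). Spectral theory for the differential equations of simple birth and death processes. {\it Philos. Trans. Roy. Soc. London Ser. A} 246, 321--369.
\bibitem{L56} Luchak, G. (1956). The solution of the single-channel queuing equations characterized by a time-dependent Poisson-distributed arrival rate and a general class of holding times. {\it Oper. Res.} 4, 711--732.
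\bibitem{L58} Luchak, G. (1958). The continuous time solution of the equations of the single channel queue with a general class of service-time distributions by the method of generating functions. {\it J. Roy. Statist. Soc. Ser. B} 20, 176--181.
\bibitem{M89} Malgrange, B. (1989). Sur le th\'eor\`eme de Maillet. {\it Asymptotic Anal.} 2, 1--4.
\bibitem{M91} Malgrange, B. (1991). {\it \'Equations Diff\'erentielles \`a Coefficients Polynomiaux}. Progr. Math. 96, Birkh\"auser, Boston.
\bibitem{PK} Pote, R. B. and Kataria, K. K. (2025). On Erlang queue with multiple arrivals and its time-changed variant. arXiv:2501.08789.
\bibitem{Sib} Sibuya, Y. (1990). {\it Linear Differential Equations in the Complex Domain: Problems of Analytic Continuation}. Transl. Math. Monogr. 82, American Mathematical Society, Providence.
\bibitem{Si} Singer, M. F. (1985). Solving homogeneous linear differential equations in terms of second order linear differential equations. {\it Amer. J. Math.} 107, 663--696.
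\bibitem{PS} van der Put, M. and Singer, M. F. (2003). {\it Galois Theory of Linear Differential Equations}. Springer, Berlin.
\end{thebibliography}
\end{document}
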